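# A SHORT PROOF OF THE BERNSTEIN-VON MISES THEOREM FOR INVERSE SCATTERING BY A PIECEWISE CONSTANT ABSORBING MEDIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya and Wang proved a Bernstein-von Mises theorem for the recovery of a refractive index from far-field data at one frequency, in dimensions two and three. The index is piecewise constant on a known partition, with values in a compact rectangle of the open upper half-plane. The noise is Gaussian, sufficiently many directions are sampled, the prior density is continuous and positive, and the true parameter is an interior point. We give a short proof under the same hypotheses. It quotes no uniqueness or stability theorem for inverse problems and no general Bernstein-von Mises theorem. The main new step is an elementary proof that products of solutions for two bounded potentials in the plane are complete, with Parseval's identity in place of stationary phase.

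*2020 Mathematics Subject Classification.* 35R30, 62F15.

*Key words and phrases.* Inverse scattering, Bernstein-von Mises theorem, products of solutions, Fourier series.

## 1. Introduction

In this paper, we give a short proof of the Bernstein-von Mises (BvM) theorem of Furuya and Wang [FW, Theorem 2.4]. Fix $n\in\{2,3\}$, a wave number $k>0$ and an open ball $B\subset\mathbb R^n$, and let $q$ be a bounded function vanishing outside $B$. The plane wave $e_d(x)=e^{ikx\cdot d}$, $d\in\mathbb S^{n-1}$, generates a total field $u$ with

$$\Delta u+k^2(1+q)u=0\quad\text{in }\mathbb R^n, \tag{1.1}$$

where $u-e_d$ is radiating, that is, it satisfies the Sommerfeld condition. The far-field pattern $u^\infty$ is defined by

$$u(x,d)-e_d(x)=|x|^{-\frac{n-1}2}e^{ik|x|}\big(u^\infty(\hat x,d)+O(|x|^{-1})\big),\qquad \hat x=x/|x|.$$

Suppose that $q$ is absorbing and piecewise constant on a known partition, and that $u^\infty$ is sampled with Gaussian noise at sufficiently many directions. Under the conditions of Section 2, the theorem says that the posterior distribution of $q$ is asymptotically normal in total variation.

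The proof in [FW] follows the scheme that Bohr [Boh22] developed for the Calderón problem. Identifiability comes from the passage to the Dirichlet-to-Neumann map [Nac88] and the uniqueness theorems of [SU87, Buk08]. Injectivity of the Fréchet derivative comes from [Bou13], and the remainder estimates from [BL05]. The reduction to finitely many directions uses [AS22] and a reproducing kernel Hilbert space. Finally, differentiability in quadratic mean is verified and Le Cam's theorem [VdV00, Theorem 10.1] is invoked.

Our proof has three steps.

1. One exact identity writes the difference of two far-field patterns as a linear function of the difference of the parameters, with continuous coefficients. So the forward map and its derivative need no separate treatment.
2. This linear function is injective because products of solutions are complete, which we prove by Fourier series. One compactness argument then gives Lipschitz stability from finitely many directions.
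3. Since the design is finite, the likelihood ratio depends on the data through a random vector of fixed dimension. Stability gives it a Gaussian majorant, and dominated convergence finishes the proof.

From scattering theory we use only the standard facts about volume potentials and Rellich's lemma stated in Section 4.1.

The real difficulty is step 2 in the plane, since the coefficients are discontinuous and the interfaces are arbitrary. Bukhgeim [Buk08] introduced solutions with quadratic phase. His method was extended to $L^p$ potentials with $p>2$ in [BIY15], $p>4/3$ in [BTW20], and $p>1$ in [CW26]. These proofs use Sobolev estimates for Cauchy transforms, cut-offs at the critical point of the phase, decay rates for the remainders, and stationary phase. Feizmohammadi [Fei26] reaches $p>1$ by a $\bar\partial$-method and unique continuation. We need only bounded potentials, and for these all of this machinery can be dropped. Multiplication by $e^{i\tau x_1x_2}$ makes all Fourier coefficients of a function small while preserving their $\ell^2$ norm, and this fact suffices. The completeness statement is known, but to our knowledge this proof of it is new.

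Several ingredients are borrowed. The quadratic phases are Bukhgeim's. The shifted lattice is Hähner's [Häh96], and our three-dimensional argument is his version of [SU87]. Transposing a Cauchy transform and taking an $L^2$ norm in a parameter of the phase both occur in [BIY15], the closest earlier argument; see [HT13] for averaging over phases in higher dimensions. The identity of step 1 is the usual scattering form of Alessandrini's identity [Ale88], and the approximation argument in Lemma 4.4 is standard, see [CK19]. The compactness argument is in the spirit of [Bou13, Har19]. Step 3 is Laplace's method, in a simple case of the likelihood ratio approach of [IH81].

The paper is arranged as follows. Section 2 contains the model and the theorems, and Section 3 their consequences for the posterior mean. Steps 1 and 2 occupy Section 4, and step 3 is in Section 5. Appendix A identifies our score and information matrix with those of [FW].

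## 2. General framework and main results

Let $B_1,\dots,B_J$ be disjoint non-empty open subsets of $B$ whose closures cover $\bar B$, and let $\chi_j$ be their characteristic functions. No regularity of $\partial B_j$ is assumed. For $\ell<L$ and $0<m<M$, put $K=2J$ and

$$\Theta=([\ell,L]\times[m,M])^J\subset\mathbb R^K,\qquad q_\theta=\sum_{j=1}^J(\theta_{2j-1}+i\theta_{2j})\chi_j\quad(\theta\in\mathbb R^K).$$

The map $\theta\mapsto q_\theta\in L^\infty(B)$ is real-linear and injective. For $\theta\in\Theta$, we write $u_\theta$ and $u_\theta^\infty$ for the total field and the far-field pattern of $q_\theta$.

Fix dense sequences $(\hat x_j)$ and $(d_l)$ in $\mathbb S^{n-1}$ and an integer $S\ge1$. Identifying $\mathbb C$ with $\mathbb R^2$, we define $G_\theta:\mathcal X\to\mathbb R^D$ in one of two ways.

(I) $\mathcal X=\{1,\dots,S\}$, $D=2S$, and $G_\theta(j)=(u_\theta^\infty(\hat x_j,d_l))_{l=1}^S$.

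(II) $\mathcal X=\{1,\dots,S\}^2$, $D=2$, and $G_\theta(j,l)=u_\theta^\infty(\hat x_j,d_l)$.

Let $\lambda$ be the uniform distribution on $\mathcal X$, with point masses $\lambda_0=1/|\mathcal X|$. The data $Z_N=\{(Y_i,X_i)\}_{i=1}^N$ are given by

$$Y_i=G_\theta(X_i)+\varepsilon_i,\qquad X_i\sim\lambda,\quad \varepsilon_i\sim\mathcal N_D(0,I), \tag{2.1}$$

with all $X_i$ and $\varepsilon_i$ independent. Their law is $P_\theta^N$. The prior $\Pi$ has a continuous positive density $\pi$ on $\Theta$. The posterior $\Pi(\cdot|Z_N)$ has density proportional to $e^{\ell_N(\theta)}\pi(\theta)$, where

$$\ell_N(\theta)=-\frac12\sum_{i=1}^N|Y_i-G_\theta(X_i)|^2 .$$

Lemma 4.1 will show that $\theta\mapsto G_\theta(\nu)$ is differentiable in the interior of $\Theta$ for each $\nu\in\mathcal X$. Let $\mathbb I_\theta(\nu)\in\mathbb R^{D\times K}$ be its Jacobian. The score and the information matrix are

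$$\mathbb A_\theta(y,\nu)=\mathbb I_\theta(\nu)^T(y-G_\theta(\nu)),\qquad \mathbb N_\theta=\lambda_0\sum_{\nu\in\mathcal X}\mathbb I_\theta(\nu)^T\mathbb I_\theta(\nu). \tag{2.2}$$

**Definition 2.1.** We call $S$ *admissible* if there is $c>0$ such that

$$\sum_{j,l=1}^S|u_\theta^\infty(\hat x_j,d_l)-u_{\theta'}^\infty(\hat x_j,d_l)|^2\ge c|\theta-\theta'|^2\quad\text{for all }\theta,\theta'\in\Theta. \tag{2.3}$$

In both (I) and (II), the left-hand side equals $\sum_{\nu\in\mathcal X}|G_\theta(\nu)-G_{\theta'}(\nu)|^2$.

**Theorem 2.2.** *In the setting above, there is $S_0$ such that every $S\ge S_0$ is admissible. If $S$ is admissible, then $\mathbb N_\theta$ is invertible at every interior point $\theta$ of $\Theta$.*

Our main result is the following. We write $\mathcal L$ for the law of a random vector and $\bar\theta_N$ for the posterior mean.

**Theorem 2.3.** *Consider the model* (2.1) *with design* (I) *or* (II) *and an admissible $S$, for instance any $S\ge S_0$. Let the prior have a continuous positive density on $\Theta$, let $\theta_0$ be an interior point of $\Theta$, and put*

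$$\Psi_{\theta_0,N}=\theta_0+\frac1N\sum_{i=1}^N\mathbb N_{\theta_0}^{-1}\mathbb A_{\theta_0}(Y_i,X_i).$$

*For $\theta\sim\Pi(\cdot|Z_N)$ and $N\to\infty$,*

$$\Big\|\mathcal L\big(\sqrt N(\theta-\Psi_{\theta_0,N})\,\big|\,Z_N\big)-\mathcal N_K(0,\mathbb N_{\theta_0}^{-1})\Big\|_{\rm TV}\xrightarrow{P_{\theta_0}^N}0. \tag{2.4}$$

*Moreover,*

$$\sqrt N(\bar\theta_N-\Psi_{\theta_0,N})\xrightarrow{P_{\theta_0}^N}0. \tag{2.5}$$

**Remark 2.4.** In [FW, Theorem 2.4], the integer $S$ is chosen so that the stability estimate [FW, (4.8)] holds. Up to equivalence of norms on $\mathbb R^K$, that estimate is (2.3). Thus (2.4) covers every $S$ allowed there. Our threshold $S_0$ is independent of $\theta_0$ and of the prior. As in [FW], it is not explicit.

## 3. Consequences of Theorem 2.3

We keep the hypotheses of Theorem 2.3. The following consequences are those of [FW, Section 3]. There, (2.5) requires a separate posterior contraction theorem, whereas here it comes from the same estimate as (2.4).

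Translation is continuous in $L^1(\mathbb R^K)$, so (2.5) allows us to replace $\Psi_{\theta_0,N}$ by $\bar\theta_N$ in (2.4). The scores $\mathbb A_{\theta_0}(Y_i,X_i)$ are i.i.d. with mean zero and covariance $\mathbb N_{\theta_0}$. By the central limit theorem and (2.5),

$$\sqrt N(\bar\theta_N-\theta_0)\xrightarrow{d}W\sim\mathcal N_K(0,\mathbb N_{\theta_0}^{-1}).$$

Given $0<\alpha<1$, choose $R_N$ so that $\mathcal C_N=\{\theta:\sqrt N|\theta-\bar\theta_N|\le R_N\}$ has posterior mass $1-\alpha$. The distribution function of $|W|$ is continuous and strictly increasing on $[0,\infty)$. Hence the recentred form of (2.4) shows that $R_N$ converges in probability to the $(1-\alpha)$-quantile of $|W|$. Slutsky's lemma gives $P_{\theta_0}^N(\theta_0\in\mathcal C_N)\to1-\alpha$.

## 4. Analytic aspects of the inverse scattering problem

### 4.1. An identity for far-field patterns

Let $\Phi(x)=\frac i4H_0^{(1)}(k|x|)$ if $n=2$, and $\Phi(x)=e^{ik|x|}/(4\pi|x|)$ if $n=3$. In both cases

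$$\operatorname{Im}\Phi(x)=c_n\int_{\mathbb S^{n-1}}e^{ikx\cdot d}\,d\sigma(d),\qquad c_n>0. \tag{4.1}$$

Put $(f,g)=\int_Bfg$, without conjugation. Extend functions on $B$ by zero, and define $Tg=k^2(\Phi*g)|_B$. The kernel $\Phi$ is even and locally square integrable. So $T$ is compact on $L^2(B)$ and $(Tf,g)=(f,Tg)$.

We use three textbook facts [CK19, Chapters 2, 3 and 8].

* For $g\in L^2(B)$, the function $w=k^2\Phi*g$ lies in $H^2_{\rm loc}(\mathbb R^n)$, is radiating, and solves $(\Delta+k^2)w=-k^2g$. Its far-field pattern is $C_n(g,e_{-\hat x})$, where $C_n\ne0$ depends only on $n$ and $k$.
* If this far-field pattern vanishes identically, then $w=0$ outside $\bar B$ (Rellich's lemma).
* The scattering problem is equivalent to the Lippmann-Schwinger equation $u-Tqu=e_d$ in $L^2(B)$, and $u^\infty(\hat x,d)=C_n(qu,e_{-\hat x})$.

For $\theta,\theta'\in\Theta$ and $h\in\mathbb R^K$, set

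$$b_{\theta,\theta'}[h](\hat x,d)=C_n\int_Bq_h(y)\,u_\theta(y,d)\,u_{\theta'}(y,-\hat x)\,dy .$$

**Lemma 4.1.** *For $\theta\in\Theta$, the operator $I-Tq_\theta$ is invertible on $L^2(B)$. The function $b$ is real-linear in $h$, jointly continuous in all its arguments, and*

$$u_\theta^\infty-u_{\theta'}^\infty=b_{\theta,\theta'}[\theta-\theta']. \tag{4.2}$$

*In particular, $\theta\mapsto u_\theta^\infty(\hat x,d)$ is differentiable in the interior of $\Theta$, with derivative $h\mapsto b_{\theta,\theta}[h](\hat x,d)$.*

*Proof.* Suppose that $u=Tg$ with $g=q_\theta u$. Since $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ are even, (4.1) gives

$$0\le k^2c_n\int_{\mathbb S^{n-1}}|(g,e_{-d})|^2d\sigma(d)=\operatorname{Im}(Tg,\bar g)=-\int_B\operatorname{Im}q_\theta\,|u|^2\le-m\sum_j\int_{B_j}|u|^2 .$$

Thus $g=0$, and so $u=0$. By the Fredholm alternative, $I-Tq_\theta$ is invertible. Its inverse depends continuously on $\theta$, which gives the continuity of $b$.

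Let $u=u_\theta(\cdot,d)$ and $v=u_{\theta'}(\cdot,-\hat x)$. Substituting $e_d=u-Tq_\theta u$ and $e_{-\hat x}=v-Tq_{\theta'}v$, and using the symmetry of $T$, we get

$$(q_\theta u,e_{-\hat x})-(e_d,q_{\theta'}v)=((q_\theta-q_{\theta'})u,v).$$

The first term is $u_\theta^\infty(\hat x,d)/C_n$. The second does not depend on $\theta$, and taking $\theta=\theta'$ shows that it equals $u_{\theta'}^\infty(\hat x,d)/C_n$. This proves (4.2). Differentiability follows from (4.2) and the continuity of $b$. □

### 4.2. Products of solutions

**Proposition 4.2.** *Let $\Omega\subset\mathbb R^n$ be an open ball, $n\in\{2,3\}$, and let $V_+,V_-,F\in L^\infty(\Omega)$. Suppose that $\int_\Omega Fv_+v_-=0$ for all distributional solutions $v_\pm\in L^2(\Omega)$ of $(\Delta+V_\pm)v_\pm=0$. Then $F=0$.*

After a translation and a dilation, $\Omega$ is the unit ball. Extend $V_\pm$ and $F$ by zero to $Q=(-\pi,\pi)^n$. Solutions on $Q$ restrict to solutions on $\Omega$. In this subsection, $\langle f\rangle$ is the mean of $f$ over $Q$, and

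$$\|f\|^2=\langle|f|^2\rangle,\qquad \hat f(\xi)=\langle fe^{-i\xi\cdot x}\rangle,\qquad \Gamma=\mathbb Z^n+(\tfrac12,0,\dots,0).$$

The functions $e^{i\alpha\cdot x}$, $\alpha\in\Gamma$, form an orthonormal basis of $L^2(Q)$, and $|\alpha_1|\ge\frac12$ on $\Gamma$. Let $P$ be a constant coefficient differential operator with $Pe^{i\alpha\cdot x}=p(\alpha)e^{i\alpha\cdot x}$ and $\inf_\Gamma|p|>0$. Then

$$P^{-1}f=\sum_{\alpha\in\Gamma}\frac{\hat f(\alpha)}{p(\alpha)}e^{i\alpha\cdot x}$$

defines an operator of norm $1/\inf_\Gamma|p|$ on $L^2(Q)$, and $PP^{-1}f=f$ in distributions on $Q$.

*Proof of Proposition 4.2 for $n=3$.* Fix $\xi\in\mathbb R^3$, and choose the coordinate axes, and with them $Q$, so that $\xi=(0,0,\xi_3)$. For $\tau>0$ let

$$\zeta_\pm=\Big(\pm i\sqrt{\tau^2+\xi_3^2/4},\ \pm\tau,\ -\xi_3/2\Big).$$

Then $\zeta_\pm\cdot\zeta_\pm=0$ and $\zeta_++\zeta_-=-\xi$. The symbol of $P_\pm=\Delta+2i\zeta_\pm\cdot\nabla$ is $-|\alpha|^2-2\zeta_\pm\cdot\alpha$. Its imaginary part has modulus at least $\tau$ on $\Gamma$, so $\|P_\pm^{-1}\|\le1/\tau$.

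For large $\tau$, a Neumann series solves $r_\pm=-P_\pm^{-1}(V_\pm(1+r_\pm))$ with $\|r_\pm\|=O(1/\tau)$. The functions $v_\pm=e^{i\zeta_\pm\cdot x}(1+r_\pm)$ solve $(\Delta+V_\pm)v_\pm=0$, and hence

$$\langle Fe^{-i\xi\cdot x}(1+r_+)(1+r_-)\rangle=0.$$

Letting $\tau\to\infty$ gives $\int_\Omega Fe^{-i\xi\cdot x}=0$. Since $\xi$ was arbitrary, $F=0$. □

Now let $n=2$. Write $\Delta=\partial_+\partial_-$ with $\partial_\pm=\partial_1\pm i\partial_2$, and let $R_\pm=\partial_\pm^{-1}$. The symbols of $\partial_\pm$ are odd and have modulus $|\alpha|$, and $\Gamma=-\Gamma$. Therefore

$$\|R_\pm f\|\le2\|f\|,\qquad \langle gR_\pm f\rangle=-\langle fR_\pm g\rangle. \tag{4.3}$$

Let $\Lambda$ be the group $\mathbb Z^2\cup\Gamma=\frac12\mathbb Z\times\mathbb Z$. Put $\omega(\alpha)=|\alpha|^{-2}$ on $\Gamma$ and $\omega=0$ on $\mathbb Z^2$. Then $\omega\in\ell^p(\Lambda)$ for every $p>1$. For $\tau>0$ and $\xi\in\Lambda$, set

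$$E=e^{i(\tau x_1x_2-\xi\cdot x)},\qquad f_\tau=e^{i\tau x_1x_2}f,$$

$$a_f(\xi)=\|R_\pm(Ef)\|^2=\sum_{\alpha\in\Gamma}\omega(\alpha)\,|\widehat{f_\tau}(\xi+\alpha)|^2 .$$

The function $a_f$ depends on $\tau$ but not on the sign. Parseval's identity on $\mathbb Z^2$ and on $\Gamma$ gives

$$\sum_{\xi\in\Lambda}|\widehat{f_\tau}(\xi)|^2=2\|f\|^2\quad\text{for every }\tau. \tag{4.4}$$

**Lemma 4.3.** *If $f\in L^2(Q)$, then $\|a_f\|_{\ell^2(\Lambda)}\to0$ as $\tau\to\infty$.*

*Proof.* We first show that $\sup_\xi|\widehat{f_\tau}(\xi)|\to0$. Since $|\widehat{f_\tau}|\le\|f\|$, by linearity and density it suffices to treat $f=f_1(x_1)f_2(x_2)$. Let $\mathcal Ff_1$ be the Fourier transform on $\mathbb R$ of $f_1$ extended by zero. By the Cauchy-Schwarz inequality and Plancherel's theorem,

$$4\pi^2|\widehat{f_\tau}(\xi)|\le\int_{-\pi}^{\pi}|f_2(x_2)|\,|\mathcal Ff_1(\xi_1-\tau x_2)|\,dx_2\le\sqrt{2\pi/\tau}\,\|f_1\|_{L^2}\|f_2\|_{L^2},$$

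which proves the claim.

Thus $\gamma_\tau=|\widehat{f_\tau}|^2$ tends to zero in $\ell^\infty(\Lambda)$, and by (4.4) it is bounded in $\ell^1(\Lambda)$. So it tends to zero in $\ell^{4/3}(\Lambda)$. Since $\omega$ is even, $a_f=\omega*\gamma_\tau$, and Young's inequality gives

$$\|a_f\|_{\ell^2}\le\|\omega\|_{\ell^{4/3}}\|\gamma_\tau\|_{\ell^{4/3}}\to0. \qquad\square$$

*Proof of Proposition 4.2 for $n=2$.* With $z=x_1+ix_2$, the phase $\tau x_1x_2-\xi\cdot x$ is the real part of the holomorphic function $\psi=-i\tau z^2/2-(\xi_1-i\xi_2)z$. Hence $E_+=e^{i\psi/2}$ and $E_-=e^{i\bar\psi/2}$ satisfy

$$E_+E_-=E,\qquad \partial_\pm E_\pm=0.$$

We look for solutions of the form

$$v_\pm=E_\pm(1+r_\pm),\qquad r_\pm=R_\pm(\bar Es_\pm),\qquad s_\pm\in L^2(Q).$$

Then $\partial_\pm v_\pm=s_\pm/E_\mp$, and so

$$(\Delta+V_\pm)v_\pm=\big(\partial_\mp s_\pm+EV_\pm(1+r_\pm)\big)/E_\mp .$$

This vanishes provided that

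$$s_\pm+A_\pm(\bar Es_\pm)=-R_\mp(EV_\pm),\qquad\text{where }A_\pm f=R_\mp(EV_\pm R_\pm f). \tag{4.5}$$

The operator norm is at most the Hilbert-Schmidt norm, so

$$\|A_\pm\|^2\le\sum_{\beta\in\Gamma}\|A_\pm e^{i\beta\cdot x}\|^2=\sum_{\beta\in\Gamma}\omega(\beta)\,a_{V_\pm}(\xi-\beta)\le\|\omega\|_{\ell^2}\|a_{V_\pm}\|_{\ell^2}.$$

By Lemma 4.3, for all large $\tau$ we have $\|A_\pm\|\le\frac12$ simultaneously for all $\xi\in\Lambda$. Then (4.5) has a solution, and

$$\|s_\pm\|\le2a_{V_\pm}(\xi)^{1/2},\qquad \|r_\pm\|\le4a_{V_\pm}(\xi)^{1/2}.$$

The hypothesis $\langle Fv_+v_-\rangle=0$ now reads

$$\widehat{F_\tau}(\xi)=-\langle EFr_+\rangle-\langle EFr_-\rangle-\langle EFr_+r_-\rangle .$$

By (4.3),

$$|\langle EFr_\pm\rangle|=|\langle\bar Es_\pm R_\pm(EF)\rangle|\le2\,a_{V_\pm}(\xi)^{1/2}a_F(\xi)^{1/2}.$$

The last term is at most $16\|F\|_\infty\,a_{V_+}(\xi)^{1/2}a_{V_-}(\xi)^{1/2}$ in modulus. Consequently,

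$$|\widehat{F_\tau}(\xi)|\le2a_F(\xi)+(1+8\|F\|_\infty)\big(a_{V_+}(\xi)+a_{V_-}(\xi)\big)\quad\text{for all }\xi\in\Lambda .$$

Take $\ell^2(\Lambda)$ norms. By (4.4), the left-hand side has norm $\sqrt2\,\|F\|$ for every $\tau$. By Lemma 4.3, the norm of the right-hand side tends to zero. Hence $F=0$. □

### 4.3. Finitely many directions

Fix an open ball $\Omega\supset\bar B$.

**Lemma 4.4.** *Let $\theta\in\Theta$ and $f\in L^2(B)$, and suppose that $(f,u_\theta(\cdot,d))=0$ for all $d\in\mathbb S^{n-1}$. Then $(f,v)=0$ for every distributional solution $v\in L^2(\Omega)$ of $(\Delta+k^2(1+q_\theta))v=0$.*

*Proof.* Write $q=q_\theta$, and put $w=(I-Tq)^{-1}Tf$ and $g=f+qw$. Then $w=Tg$, and we extend $w$ to $\mathbb R^n$ as $k^2\Phi*g$. For $u=u_\theta(\cdot,d)$,

$$(g,e_d)=(g,u-Tqu)=(g-qw,u)=(f,u)=0.$$

So $w$ has zero far-field pattern and vanishes outside $\bar B$. Thus $w\in H^2$ has compact support in $\Omega$, and $(\Delta+k^2(1+q))w=-k^2f$. After mollification, $w$ can be used as a test function in the equation for $v$. This gives $(f,v)=0$. □

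**Lemma 4.5.** *There are $S_0\in\mathbb N$ and $c>0$ such that*

$$\sum_{j,l=1}^{S_0}|b_{\theta,\theta'}[h](\hat x_j,d_l)|^2\ge c|h|^2\quad\text{for all }\theta,\theta'\in\Theta,\ h\in\mathbb R^K. \tag{4.6}$$

*Proof.* Suppose that $b_{\theta,\theta'}[h]$ vanishes at every pair $(\hat x_j,d_l)$. By continuity and density, it vanishes identically. Let $v_+,v_-\in L^2(\Omega)$ be solutions for the potentials $k^2(1+q_\theta)$ and $k^2(1+q_{\theta'})$, respectively. Lemma 4.4 with $f=q_hu_{\theta'}(\cdot,-\hat x)$ gives

$$(q_hv_+,u_{\theta'}(\cdot,-\hat x))=0\quad\text{for every }\hat x.$$

A second application, with $\theta'$ and $f=q_hv_+$, gives $\int_\Omega q_hv_+v_-=0$. By Proposition 4.2, $q_h=0$, so $h=0$.

It follows that the relatively open sets

$$\{(\theta,\theta',h):b_{\theta,\theta'}[h](\hat x_j,d_l)\ne0\},\qquad j,l\in\mathbb N,$$

cover the compact set $\Theta\times\Theta\times\{|h|=1\}$. For some $S_0$, those with $j,l\le S_0$ already cover it. The left-hand side of (4.6) is then continuous and positive on this compact set, so it has a positive minimum $c$. Homogeneity in $h$ gives (4.6). □

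**Remark 4.6.** The case $\theta=\theta'$ of (4.6) is the linearized estimate [FW, (4.9)] for piecewise constant perturbations, which is the case needed there. Some restriction on the perturbations is necessary, since finitely many linear measurements cannot be injective on $L^\infty(B)$.

## 5. Proofs of the theorems

*Proof of Theorem 2.2.* Take $h=\theta-\theta'$ in (4.6) and use (4.2). This gives (2.3) for all $S\ge S_0$.

Now let $S$ be any admissible integer and $\theta$ an interior point. Put $\theta'=\theta+sh$ in (2.3), divide by $s^2$, and let $s\to0$. We obtain

$$h^T\mathbb N_\theta h=\lambda_0\sum_\nu|\mathbb I_\theta(\nu)h|^2\ge c\lambda_0|h|^2. \qquad\square$$

*Proof of Theorem 2.3.* Write $\mathbb I=\mathbb I_{\theta_0}$ and $\mathbb N=\mathbb N_{\theta_0}$. We use the variable $t=\sqrt N(\theta-\theta_0)$, which ranges over $\Theta_N=\sqrt N(\Theta-\theta_0)$. Since $\theta_0$ is interior, each $t\in\mathbb R^K$ lies in $\Theta_N$ for large $N$. Put

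$$\delta_N(\nu,t)=\sqrt N\big(G_{\theta_0+t/\sqrt N}(\nu)-G_{\theta_0}(\nu)\big).$$

Differentiability and (2.3) give

$$\delta_N(\nu,t)\to\mathbb I(\nu)t\quad(t\in\mathbb R^K),\qquad \sum_\nu|\delta_N(\nu,t)|^2\ge c|t|^2\quad(t\in\Theta_N). \tag{5.1}$$

*Step 1: the posterior density.* Define

$$p_N(\nu)=\frac1N\#\{i\le N:X_i=\nu\},\qquad \eta_N(\nu)=\frac1{\sqrt N}\sum_{i\le N:\,X_i=\nu}\varepsilon_i .$$

These are random vectors of fixed dimension, and

$$\mathbb E|p_N-\lambda|^2\le1/N,\qquad \mathbb E|\eta_N|^2=D. \tag{5.2}$$

Under $P_{\theta_0}^N$ we have $Y_i-G_\theta(X_i)=\varepsilon_i-\delta_N(X_i,t)/\sqrt N$. Expanding the squares in $\ell_N$, we see that the posterior density of $t$ is proportional to $f_N(t;p_N,\eta_N)$, where

$$f_N(t;p,\eta)=\frac{\pi(\theta_0+t/\sqrt N)}{\pi(\theta_0)}\exp\sum_\nu\Big(\eta(\nu)\cdot\delta_N(\nu,t)-\frac{p(\nu)}2|\delta_N(\nu,t)|^2\Big)$$

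for $t\in\Theta_N$, and $f_N=0$ elsewhere. We compare it with

$$f(t;\eta)=\exp\Big(t\cdot\sum_\nu\mathbb I(\nu)^T\eta(\nu)-\frac12t^T\mathbb Nt\Big).$$

Let a tilde denote normalization to total mass one in $t$. Since

$$\mathbb N^{-1}\sum_\nu\mathbb I(\nu)^T\eta_N(\nu)=\sqrt N(\Psi_{\theta_0,N}-\theta_0),$$

the function $\tilde f(\cdot;\eta_N)$ is the normal density with this mean and with covariance $\mathbb N^{-1}$. Put

$$\rho_N(p,\eta)=\int_{\mathbb R^K}(1+|t|)\,|\tilde f_N(t;p,\eta)-\tilde f(t;\eta)|\,dt .$$

The total variation distance in (2.4) and the length of the vector in (2.5) are both at most $\rho_N(p_N,\eta_N)$. It remains to show that this tends to zero in probability.

*Step 2: a deterministic limit.* We claim that, for every $\kappa>0$,

$$\sup\big\{\rho_N(p,\eta):|p-\lambda|\le N^{-1/4},\ |\eta|\le\kappa\big\}\to0. \tag{5.3}$$

If not, then along a subsequence there are points $(p^N,\eta^N)$ in these sets such that $\rho_N(p^N,\eta^N)$ stays away from zero and $\eta^N$ converges to some $\eta^*$. By (5.1) and the continuity of $\pi$, both $f_N(\cdot;p^N,\eta^N)$ and $f(\cdot;\eta^N)$ converge pointwise to $f(\cdot;\eta^*)$.

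For large $N$ we have $p^N(\nu)\ge\lambda_0/2$ for all $\nu$. The inequality $\eta\cdot\delta\le2|\eta|^2/\lambda_0+\lambda_0|\delta|^2/8$ and (5.1) then give

$$f_N(t;p^N,\eta^N)\le\frac{\max_\Theta\pi}{\pi(\theta_0)}\exp\Big(\frac{2\kappa^2}{\lambda_0}-\frac{c\lambda_0}8|t|^2\Big).$$

The functions $f(\cdot;\eta^N)$ also have a common Gaussian majorant, because $\mathbb N$ is positive definite. By dominated convergence, both sequences tend to $f(\cdot;\eta^*)$ in $L^1((1+|t|)\,dt)$. The limit has positive integral, so both normalized sequences tend to $\tilde f(\cdot;\eta^*)$ in the same space. Hence $\rho_N(p^N,\eta^N)\to0$, a contradiction. This proves (5.3).

*Step 3: conclusion.* By (5.2) and Chebyshev's inequality, $(p_N,\eta_N)$ lies outside the set in (5.3) with probability at most $N^{-1/2}+D/\kappa^2$. So for every $\epsilon>0$,

$$\limsup_{N\to\infty}P_{\theta_0}^N\big(\rho_N(p_N,\eta_N)>\epsilon\big)\le D/\kappa^2 .$$

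Letting $\kappa\to\infty$ proves (2.4) and (2.5). □

## Appendix A. The score and the information matrix

In [FW], the score and the information matrix are defined through differentiability in quadratic mean. Our proof does not use this property, but we check that the definitions agree.

Let $\varphi$ be the standard normal density on $\mathbb R^D$. One observation has density $\varphi(y-G_\theta(\nu))$ with respect to $dy\otimes\lambda$. Since $\varphi^{1/2}\in H^1(\mathbb R^D)$, the map $\mu\mapsto\varphi^{1/2}(\cdot-\mu)$ is differentiable from $\mathbb R^D$ to $L^2(\mathbb R^D)$, with gradient $\frac12(y-\mu)\varphi^{1/2}(y-\mu)$. As $\mathcal X$ is finite, the chain rule and Lemma 4.1 show that the model is differentiable in quadratic mean at interior points of $\Theta$. Its score is the vector $\mathbb A_\theta$ of (2.2), and

$$\mathbb E_\theta[\mathbb A_\theta\mathbb A_\theta^T]=\mathbb E\big[\mathbb I_\theta(X_1)^T\varepsilon_1\varepsilon_1^T\,\mathbb I_\theta(X_1)\big]=\mathbb N_\theta .$$
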